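# A Short Convergence Proof for the Secant Method Under the Gamma Condition, With a Corrected First Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We re-examine Argyros's semilocal convergence theorem for the Secant method under the $(\gamma_0,\gamma)$ condition. The theorem is false as printed: its hypotheses admit a real function with no zero. By a short argument resting on one scalar inequality, we prove that under those hypotheses all its conclusions hold if and only if its estimate for $\|x_2-x_1\|$ holds. If both starting points lie in the open ball on which the condition is imposed, the same argument gives a corrected convergence criterion that needs no assumption on $x_2$. This criterion is sharp when $\gamma_0=\gamma$.

**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 47J25.

**Key Words:** Secant method, Banach space, gamma condition, divided difference, majorizing sequence, semilocal convergence.

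## 1. Introduction

Let $X,Y$ be Banach spaces and let $F\colon D\subseteq X\to Y$. To solve

$$F(x)=0,\tag{1.1}$$

the Secant method starts from $x_{-1},x_0\in D$ and sets

$$x_{n+1}=x_n-[x_{n-1},x_n]^{-1}F(x_n)\qquad(n\ge0).\tag{1.2}$$

The divided differences $[x,y]\in L(X,Y)$ are bounded linear operators such that

$$[x,y](x-y)=F(x)-F(y).\tag{1.3}$$

Semilocal theorems for (1.2) under Lipschitz-type and more general continuity conditions can be found in [1], [4], [6]. A second line of work begins with Smale's point estimates for Newton's method [9], which Yakoubsohn [11] carried over to Secant methods. Wang's gamma condition (see [10]) replaces Smale's analyticity assumption by a bound on $F''$. Argyros adapted the gamma condition to the Secant method in [2] and [3].

Our subject is the main result of [2], Theorem 2.7. It assumes the $(\gamma_0,\gamma)$ condition recalled below, together with

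$$\|x_0-x_{-1}\|\le a,\qquad \|[x_{-1},x_0]^{-1}F(x_0)\|\le b,\tag{1.4}$$

and

$$\gamma\lambda_Ab\le3-2\sqrt2,\qquad\text{where }\ \lambda_A=\frac{1+2\gamma a}{1+\gamma a}.\tag{1.5}$$

It asserts that $\{x_n\}$ converges to a locally unique zero, with error bounds given by an explicit majorizing sequence $\{r_n\}$.

This statement cannot be proved as it stands, because Example 2.6 satisfies its hypotheses and has no zero. The gap is in [2, (2.48)] for $k=1$, where the estimate of the denominator treats $r_{-1}=-a$ as an upper bound for $\|x_{-1}-x_0\|$. We prove the following.

- **The printed theorem holds in every instance in which its bound $\|x_2-x_1\|\le r_2-r_1$ holds.** The constants and the majorizing sequence are unchanged. Since this bound is one of the conclusions, no true instance of the theorem is lost.
- **The corrected criterion $\gamma b/(1-\gamma_0a)\le3-2\sqrt2$ suffices when $\gamma_0a<1-\sqrt2/2$.** No assumption on $x_2$ is needed, and only one initial value in the recursion for $\{r_n\}$ changes. The criterion is sharp when $\gamma_0=\gamma$.

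The proof in [2] uses three scalar sequences. It analyses the Secant method for a rational function by means of its roots and second-order divided differences, and then bounds $\{r_n\}$ by a comparison lemma. We bound $\{r_n\}$ directly, using one inequality that is preserved at each step. The two auxiliary sequences, the roots, the second-order differences and the comparison lemma are not needed. The same inequality gives uniqueness without a further induction, even in the critical case, where the strict inequality in [2, (2.52)] fails.

The framework is classical. Majorizing sequences are used as in Ortega's proof of the Kantorovich theorem [7]. Our invariant is an inequality version of Rheinboldt's first integrals [8], and the function $W$ in it is Wang's majorant [10] at the critical parameter. The closest simplified argument we know is that of Ferreira and Svaiter [5] for Newton's method. It also preserves a bound on the residual, but it analyses the scalar Newton iteration first and proves uniqueness by a separate induction. No result from these papers is assumed below.

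## 2. Semilocal Convergence Analysis of Method (1.2)

Write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. Fix $0<\gamma_0\le\gamma$ and put

$$\rho=\frac{1-\sqrt2/2}{\gamma}\ \le\ \rho_0=\frac{1-\sqrt2/2}{\gamma_0}.$$

**Definition 2.1.** Let $F$ be continuous on $\overline U(x_0,\rho_0)\subseteq D$ and Fréchet-differentiable at $x_0$, with $F'(x_0)^{-1}\in L(Y,X)$. The *$(\gamma_0,\gamma)$ condition* at $x_0$ requires that

$$\|F'(x_0)^{-1}([x,y]-[y,z])\|\le\int_0^1\!\!\int_0^1\frac{2\gamma\,\big(t\|x-y\|+(1-t)\|y-z\|\big)}{\big(1-\gamma\|s\xi+(1-s)\eta-x_0\|\big)^3}\,ds\,dt\tag{2.1}$$

for $x,y,z\in U(x_0,\rho)$, and that

$$\|F'(x_0)^{-1}[x,y]-I\|\le\int_0^1\frac{dt}{(1-\gamma_0\|\xi-x_0\|)^2}-1\tag{2.2}$$

for $x,y\in U(x_0,\rho_0)$. Here $\xi=tx+(1-t)y$ and $\eta=ty+(1-t)z$.

These are conditions (2.2) and (2.3) of [2], and, as there, the points may coincide. In [2], $F$ is differentiable throughout $D$ and both inequalities are imposed on the larger ball. The hypotheses of [2] therefore imply ours.

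For $u,v<1/\gamma$, respectively $u,v<1/\gamma_0$, define

$$m(u,v)=2-\frac1{(1-\gamma u)(1-\gamma v)},\qquad M(u,v)=2-\frac1{(1-\gamma_0u)(1-\gamma_0v)}.$$

Both functions decrease strictly in each variable. Also $m(0,0)=1$, $m(\rho,\rho)=0$, and $m\le M\le1$ on $[0,\rho]^2$. Direct integration gives

$$m(u,v)=2-\int_0^1\frac{dt}{\big(1-\gamma(tu+(1-t)v)\big)^2},\tag{2.3}$$

and likewise for $M$ with $\gamma_0$. Thus $m(u,v)$ is the mean of $m(\tau,\tau)$ between $u$ and $v$. Hence the function

$$W(u)=\int_u^\rho m(\tau,\tau)\,d\tau=(\rho-u)\,m(u,\rho)$$

satisfies

$$W(u)-W(v)=(v-u)\,m(u,v),\qquad W(0)=\frac{3-2\sqrt2}{\gamma}.\tag{2.4}$$

For $u\le v\le w<1/\gamma$, put $p=tu+(1-t)v$ and $q=tv+(1-t)w$. Integrating in $s$ and then using (2.3), we get

$$\int_0^1\!\!\int_0^1\frac{2\gamma(q-p)\,ds\,dt}{\big(1-\gamma(sp+(1-s)q)\big)^3}=\int_0^1\Big(\frac1{(1-\gamma q)^2}-\frac1{(1-\gamma p)^2}\Big)dt=m(u,v)-m(v,w).\tag{2.5}$$

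Given $b\ge0$ and $\lambda\ge1$, set $r_0=0$, $r_1=b$ and $m_0=M_0=\lambda$, and write $d_n=r_{n+1}-r_n$. Continue the sequence $\{r_n\}$ by

$$m_n=m(r_{n-1},r_n),\qquad M_n=M(r_{n-1},r_n),\qquad M_nd_n=(m_{n-1}-m_n)\,d_{n-1}\qquad(n\ge1).\tag{2.6}$$

For $\lambda=\lambda_A=m(-a,0)$, identity (2.5) shows that this is exactly the sequence $\{r_n\}$ of [2], where $r_{-1}=-a$ and $1/M$ is called $g$. (Formula (2.9) of [2] contains misprints. We read it as it is used in (2.48) and (2.49) there.)

**Lemma 2.2.** *Let $\lambda\ge1$, $b\ge0$ and $\gamma\lambda b\le3-2\sqrt2$. Then $\{r_n\}$ is well defined, and for every $n\ge0$,*

$$0=r_0\le\dots\le r_n<\rho,\qquad 0\le M_nd_n\le W(r_n).\tag{2.7}$$

*In particular, $r_n$ converges to some $r^*\le\rho$.*

*Proof.* The first part of (2.7) implies

$$M_n\ge m_n\ge m(r_n,r_n)>m(r_n,\rho)>0,$$

where for $n=0$ we use $\lambda\ge1$. In particular, it ensures that $d_n$ is defined.

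For $n=0$, (2.7) is the hypothesis $\lambda b\le W(0)$. If (2.7) holds for $n$, then $0\le d_n\le W(r_n)/M_n<\rho-r_n$. Therefore $r_n\le r_{n+1}<\rho$, and so $m_{n+1}\le m(r_n,r_n)\le m_n$. By (2.6) and (2.4),

$$0\le M_{n+1}d_{n+1}=m_nd_n-m_{n+1}d_n\le W(r_n)-m_{n+1}d_n=W(r_{n+1}).\qquad\square$$

**Theorem 2.3.** *Let $F$ satisfy the $(\gamma_0,\gamma)$ condition at $x_0$. Let $x_{-1}\in D$, let $[x_{-1},x_0]$ be invertible, and assume (1.4). Let $\lambda\ge1$ satisfy $\gamma\lambda b\le3-2\sqrt2$. Then $x_2$ is well defined. Suppose in addition that*

$$\|x_2-x_1\|\le r_2-r_1.\tag{2.8}$$

*Then all the iterates $x_n$, $n\ge0$, are well defined, lie in $\overline U(x_0,r^*)$, and converge to a zero $x^*$ of $F$. They satisfy*

$$\|x_{n+1}-x_n\|\le r_{n+1}-r_n,\qquad\|x_n-x^*\|\le r^*-r_n\qquad(n\ge0).\tag{2.9}$$

*Moreover, $F$ has no other zero in $\overline U(x_0,\rho_0)$.*

*Proof.* After a translation, and after replacing $F$ by $F'(x_0)^{-1}F$, we may assume that $x_0=0$ and $F'(0)=I$. By (2.2), the triangle inequality and (2.3),

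$$\|[x,y]-I\|\le1-M(\|x\|,\|y\|)\qquad(\|x\|,\|y\|<\rho_0).\tag{2.10}$$

Suppose that $n\ge1$ and $\|x_k\|\le r_k$ for $0\le k\le n$. By (2.10) and the Neumann series, $[x_{n-1},x_n]$ has an inverse of norm at most $1/M_n$. So $x_{n+1}$ is defined, and (1.2) and (1.3) give

$$M_n\|x_{n+1}-x_n\|\le\|F(x_n)\|=\big\|\big([x_{n-1},x_n]-[x_{n-2},x_{n-1}]\big)(x_n-x_{n-1})\big\|.\tag{2.11}$$

Since $\|x_1\|\le b=r_1$, this applies to $n=1$. Thus $x_2$ is defined.

*Convergence.* The bound $\|x_{k+1}-x_k\|\le d_k$ holds for $k=0,1$ by (1.4) and (2.8). Let $n\ge2$ and assume it for $0\le k<n$, so that $\|x_k\|\le r_k$ for $0\le k\le n$.

Apply (2.1) to $(x_{n-2},x_{n-1},x_n)$, and compare it with (2.5) for $(u,v,w)=(r_{n-2},r_{n-1},r_n)$. The numerator in (2.1) is at most $2\gamma(q-p)$, and the norm in the denominator is at most $sp+(1-s)q$. Hence (2.11) yields

$$M_n\|x_{n+1}-x_n\|\le\|F(x_n)\|\le(m_{n-1}-m_n)\,d_{n-1}=M_nd_n.\tag{2.12}$$

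This completes the induction. Since $\sum d_n=r^*$, the iterates converge to some $x^*\in\overline U(0,r^*)$, and (2.9) holds. Also $\|F(x_n)\|\le d_n\to0$, so $F(x^*)=0$.

*Uniqueness.* We have $M(r_n,\rho_0)=2-\sqrt2/(1-\gamma_0r_n)\ge m(r_n,\rho)$. So (1.3) and (2.10) give

$$\|F(y)-F(x_n)\|\ge m(r_n,\rho)\,\|y-x_n\|$$

for $\|y\|<\rho_0$, and by continuity also for $\|y\|=\rho_0$. If $F(y)=0$, then (2.12) and (2.7) give, for $n\ge2$,

$$\|y-x_n\|\le\frac{\|F(x_n)\|}{m(r_n,\rho)}\le\rho-r_n.$$

The middle term tends to $0$ if $r^*<\rho$, and the last term tends to $0$ if $r^*=\rho$. Hence $y=x^*$. $\square$

We now specialize the parameter $\lambda$.

**Corollary 2.4.** *Let $F$ satisfy the $(\gamma_0,\gamma)$ condition at $x_0$. Let $x_{-1}\in D$, let $[x_{-1},x_0]$ be invertible, and assume (1.4). For $a<\rho_0$, put $\lambda_C=1/(1-\gamma_0a)$.*

(a) *Assume (1.5) and take $\lambda=\lambda_A$. Then all the conclusions of [2, Theorem 2.7] hold if and only if (2.8) holds.*

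(b) *Assume (1.5), $a<\rho_0$, and*

$$\lambda_C-M(0,b)\le\lambda_A-m(0,b).\tag{2.13}$$

*Then all the conclusions of [2, Theorem 2.7] hold. In particular, (2.13) is satisfied if $2a\gamma\gamma_0\le\gamma-\gamma_0$.*

(c) *Assume, in place of (1.5), that*

$$a<\rho_0,\qquad\frac{\gamma b}{1-\gamma_0a}\le3-2\sqrt2.\tag{2.14}$$

*Then (2.8) and all the conclusions of Theorem 2.3 hold with $\lambda=\lambda_C$.*

*Proof.* (a) Inequality (2.8) is the case $n=1$ of [2, (2.41)], so it is necessary. Conversely, it gives the conclusions of Theorem 2.3. The theorem in [2] also asserts (2.9) for $n=-1$, with $r_{-1}=-a$. This follows from (1.4) and the triangle inequality. Its uniqueness assertions concern $\overline U(x_0,r^*)$ and certain balls $U(x_0,R)$ with $R\le\rho_0$, all of which lie in $\overline U(x_0,\rho_0)$.

(b), (c) Normalize $F$ as before. Since $a<\rho_0$, (2.10) gives $\|[x_{-1},x_0]-I\|\le\lambda_C-1$ and $\|[x_0,x_1]-I\|\le1-M_1$. By (2.11) and (2.6),

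$$M_1\|x_2-x_1\|\le(\lambda_C-M_1)\,b,\qquad M_1(r_2-r_1)=(\lambda-m_1)\,b.\tag{2.15}$$

So (2.8) holds whenever $\lambda_C-M_1\le\lambda-m_1$. For $\lambda=\lambda_A$ this is (2.13). It is automatic for $\lambda\ge\lambda_C$, because $M_1\ge m_1$. Finally, $2a\gamma\gamma_0\le\gamma-\gamma_0$ implies $\lambda_A\ge\lambda_C$. $\square$

**Remark 2.5.** (a) The proof of Lemma 2.2 still works if $\rho$ is replaced, there and in $W$, by any $\sigma\in(0,\rho]$ with $\lambda b\le\sigma\,m(0,\sigma)$. For $b>0$ and $\lambda=\lambda_A$, the least such $\sigma$ is the root $t^*$ of [2, (2.14)]. This recovers the bound $r^*\le t^*$.

(b) For $\gamma_0=\gamma$ we have $\lambda_C-\lambda_A=2\gamma^2a^2/(1-\gamma^2a^2)$. The correction is thus of second order in $\gamma a$.

One family of real functions shows that the correction is necessary.

**Example 2.6.** Let $X=Y=\mathbf R$, $D=(-1/\gamma_0,1/\gamma_0)$, $0\le a<\rho_0$ and $b>0$. Take $x_0=0$, $x_{-1}=-a$, and

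$$F(x)=\lambda_Cb-x+\frac{\gamma_0x^2}{1-\gamma_0|x|},\qquad[x,y]=\int_0^1F'(tx+(1-t)y)\,dt.$$

Then $F\in C^2(D)$, $F'(0)=-1$, and $F''(x)=2\gamma_0/(1-\gamma_0|x|)^3$. We have

$$|F'(\xi)-F'(0)|=\frac1{(1-\gamma_0|\xi|)^2}-1,\qquad F'(\xi)-F'(\eta)=(\xi-\eta)\int_0^1F''(s\xi+(1-s)\eta)\,ds.$$

Integration in $t$ gives (2.2) on $D$, and gives (2.1) on $U(0,1/\gamma)$ for every $\gamma\ge\gamma_0$. Moreover $[x_{-1},x_0]=-\lambda_C$, so $x_1=b$ and (1.4) holds.

**Case 1: $\gamma_0=\gamma$.** For $x\le0$ we have $F(x)>0$. For $0\le x<1/\gamma$ we have $W(x)\ge0$, since $\rho-x$ and $m(x,\rho)$ have the same sign. Therefore

$$F(x)=\lambda_Cb-x\,m(0,x)=\lambda_Cb-W(0)+W(x)\ge\lambda_Cb-\frac{3-2\sqrt2}{\gamma}.$$

So $F$ has no zero once $\gamma\lambda_Cb>3-2\sqrt2$. Hence the bound on $b$ in (2.14) is sharp for each $a\in[0,\rho)$.

Since $\lambda_A<\lambda_C$ for $a>0$, Theorem 2.7 of [2] has a counterexample for every $a\in(0,\rho)$. For instance, take $\gamma_0=\gamma=1$, $a=1/4$ and $b=0.135$. Then

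$$\gamma\lambda_Ab=0.162<3-2\sqrt2=0.1715\ldots,$$

so all the hypotheses of that theorem hold. Yet

$$F(x)=0.18-x+\frac{x^2}{1-|x|}$$

is positive throughout $(-1,1)$.

**Case 2: $\gamma_0\le\gamma$, and (1.5) holds.** Here $[x_0,x_1]=-M_1$ and $F(x_1)=(\lambda_C-M_1)b$, so the inequality in (2.15) is an equality. With $\lambda=\lambda_A$, the bound (2.8) therefore fails whenever (2.13) fails.

Consequently, for parameters with $a<\rho_0$ and $b>0$ that satisfy (1.5), condition (2.13) is necessary and sufficient for the conclusions of [2, Theorem 2.7] to hold for all operators and starting points satisfying Definition 2.1 and (1.4).

## References

1. I. K. Argyros, *New sufficient convergence conditions for the secant method*, Czechoslovak Math. J. **55** (2005), 175–187.
2. I. K. Argyros, *An improved error analysis for the Secant method under the gamma condition*, Punjab Univ. J. Math. **39** (2007), 1–11.
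3. I. K. Argyros, *On the convergence of the Secant method under the gamma condition*, Cent. Eur. J. Math. **5** (2007), 205–214. (Cited from memory; not consulted.)
4. I. K. Argyros and S. Hilout, *Weaker convergence conditions for the secant method*, Appl. Math. **59** (2014), 265–284.
5. O. P. Ferreira and B. F. Svaiter, *Kantorovich's theorem on Newton's method*, arXiv:1209.5704.
6. M. A. Hernández and M. J. Rubio, *Semilocal convergence of the secant method under mild convergence conditions of differentiability*, Comput. Math. Appl. **44** (2002), 277–285.
7. J. M. Ortega, *The Newton–Kantorovich theorem*, Amer. Math. Monthly **75** (1968), 658–660.
8. W. C. Rheinboldt, *A unified convergence theory for a class of iterative processes*, SIAM J. Numer. Anal. **5** (1968), 42–63.
9. S. Smale, *Newton's method estimates from data at one point*, in: The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics, Springer, New York, 1986.
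10. X. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp. **68** (1999), 169–186.
11. J.-C. Yakoubsohn, *Finding zeros of analytic functions: α theory for secant type methods*, J. Complexity **15** (1999), 239–281.
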